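\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Tilts and Cuts for Zeroth-order Non-Smooth Optimization:\\
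Optimal Complexity under Unknown Symmetric Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex $M$-Lipschitz function on $\R^d$ with the two-point Lipschitz oracle of Kornilov et al.\ (2024), whose noise is symmetric with scale $\Delta$ and tail index $\kappa\in(0,2]$. To reach accuracy $\eps$ with probability $1-\beta$ from initial distance $R$, this noise costs
\[
\Theta\Big(\frac{\sigma^2R^2\,d\,(d+\ln\frac1\beta)}{\eps^2}\Big)\ \text{oracle calls},\qquad
\sigma^2=\frac{\Delta^2}{\kappa}\Big(\frac2\kappa\Big)^{2/\kappa},
\]
with absolute constants in both the upper and the lower bound. Our method makes a further $\tO(\kappa^{-2}d\min\{d,M^2R^2/\eps^2\})$ calls, which for fixed $\kappa$ is the cost of the noiseless problem up to logarithms. Compared with median clipping, the leading term is free of $M$ and of logarithms, and its noise factor is $4^{1/\kappa}/\kappa$ times smaller. The method is given neither $\kappa$ nor $\Delta$, and its answer is correct under any symmetric noise density. On an arbitrary convex body, we replace $dR$ by an optimized Gaussian width and show that the resulting leading term is optimal up to a factor $O(\ln^5(2d))$.
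\end{abstract}

\section{Introduction}\label{sec:intro}

Many convex problems can be accessed only through noisy function values, and the noise often has heavy tails. If the noise has a bounded moment of order $\kappa\in(1,2]$, clipping gives accuracy $\eps$ after $\tO((\sqrt d/\eps)^{\kappa/(\kappa-1)})$ two-point calls \cite{K23}. This bound blows up as $\kappa\to1$.

Symmetric noise is easier. Building on the first-order work \cite{Puchkin}, Kornilov et al.\ \cite{K24} take medians of repeated differences and obtain the rate $\eps^{-2}$ for every $\kappa>0$. For their Lipschitz oracle, Theorem~1 and Lemma~2 of \cite{K24} give a total of
\begin{equation}\label{eq:old}
\tO\Big(\frac{(dM^2+4^{1/\kappa}d^2\sigma^2)R^2}{\kappa\,\eps^2}\Big)\ \text{calls},\qquad\text{where}\quad
\sigma^2:=\frac{\Delta^2}{\kappa}\Big(\frac2\kappa\Big)^{2/\kappa}.
\end{equation}
Here we keep the factors depending on $\kappa$ that are explicit in their Lemma~2 and partly suppressed in the statement of their Theorem~1.

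Three questions remain. The authors of \cite{K24} point out two of them: they know no lower bound for symmetric noise, and their method must be told $\kappa$. The third is whether $M$ belongs in the $\eps^{-2}$ term, since $\tO(d^2)$ exact values suffice at any accuracy \cite{Protasov,LSV}. The closest result on this point is due to Marsden et al.\ \cite{Marsden}, who remove $M$, up to logarithms, for first-order oracles with light-tailed isotropic noise on a Euclidean ball. We answer all three questions for the Lipschitz oracle, and we also determine how the cost depends on the feasible set.

\subsection{Contributions}

\textbf{Theory I: the effective noise level.} We show that noise with parameters $(\kappa,\Delta)$ costs as much as Gaussian noise of variance $\sigma^2$. Our estimator \alg{Center} (\S\ref{sec:est}) attains this level without knowing either parameter.

\noindent\textbf{Theory II: zeroth-order optimization.} We propose \alg{ZO-TiltCut}, which updates a log-concave density by many cheap exponential tilts and a few accurate cuts. It applies to unconstrained problems (\S\ref{sec:unc}) and to every convex body (\S\ref{sec:con}). Table~\ref{tab} lists its leading terms.

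\noindent\textbf{Theory III: lower bounds.} We prove that the leading term is optimal up to an absolute constant for unconstrained problems, and up to $O(\ln^5(2d))$ on every convex body (\S\ref{sec:low}).

\begin{table}[h]
\centering\small
\caption{Oracle calls with the Lipschitz oracle. Our bounds have an additional term $\tO(d^2/\kappa^2)$ in the first two rows and $\tO(d^3/\kappa^2)$ in the third. The quantities $W(Q),D(Q)$ are defined in \eqref{eq:WD}, and $a_q,D_\Psi$ in \S\ref{sec:con}.}\label{tab}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lll}
\toprule
Setup & Median clipping \cite{K24}; $\kappa,\Delta$ known & This paper; $\kappa,\Delta$ unknown\\
\midrule
Convex & $\tO\big(\frac{(dM^2+4^{1/\kappa}d^2\sigma^2)R^2}{\kappa\eps^2}\big)$ & $O\big(\frac{\sigma^2R^2d(d+\ln(1/\beta))}{\eps^2}\big)$ (Theorem~\ref{thm:ball})\\
$\mu$-str.\ convex & $\tO\big(\frac{dM^2+4^{1/\kappa}d^2\sigma^2}{\kappa\mu\eps}\big)$ & $O\big(\frac{\sigma^2d(d+\ln(1/\beta))}{\mu\eps}\big)$ (Remark~\ref{rem:sc})\\
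Convex body $Q$ & $\tO\big(\frac{(dM^2+4^{1/\kappa}d^2\sigma^2)a_q^2D_\Psi^2}{\kappa\eps^2}\big)$ & $O\big(\frac{\sigma^2(W(Q)^2+D(Q)^2\ln(1/\beta))}{\eps^2}\big)$ (Theorem~\ref{thm:body})\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $B_R(x)$ for the Euclidean ball and $Z$ for a standard Gaussian vector in $\R^d$. The letters $c,C$ denote positive absolute constants, and $\tO$ hides powers of $\ln\frac{dMR}{\kappa\eps\beta}$. A convex body is a compact convex set with nonempty interior. Its Gaussian width is $w(Q)=\EE\max_{x\in Q}\la Z,x\ra$.

A \emph{design} is a symmetric matrix $A=\sum_ia_ie_ie_i^\top\succ0$, with orthonormal $e_i$, such that $\sum_ia_i^{-2}\le1$. The number $a_i^{-2}$ will be the share of calls spent on the direction $e_i$. We put
\begin{equation}\label{eq:WD}
W_A=w(AQ),\quad D_A=\diam(AQ),\qquad W(Q)=\inf_AW_A,\quad D(Q)=\inf_AD_A,
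\end{equation}
where the infima run over designs. For a ball of radius $R$, the design $\sqrt d\,I$ gives $W_A\in[dR/2,dR]$ and $D_A=2\sqrt dR$. Every design has operator norm at least $\sqrt d$, so $D(Q)=2\sqrt dR$ for this ball.

\subsection{Assumptions}
We minimize $f$ over a known convex body $Q\subseteq B_R(x^0)$. Let $x^*$ be a minimizer and $f^*=f(x^*)$. An \emph{$\eps$-solution} is a point $x$ with $f(x)\le f^*+\eps$. Throughout, $\eps\le MR$ and $\beta\le1/16$.

\begin{assumption}[Objective]\label{as:f}
The function $f$ is convex and $M$-Lipschitz on $Q+B_{r_0}(0)$ for a known $r_0>0$.
\end{assumption}

An oracle call at points $x\ne y$ returns $f(x,\xi)$ and $f(y,\xi)$, where $\xi$ is drawn afresh in each call and
\[
f(x,\xi)-f(y,\xi)=f(x)-f(y)+\|x-y\|\,\zeta .
\]
The law of $\zeta$ may depend on $(x,y)$.

\begin{assumption}[Lipschitz oracle]\label{as:noise}
\textbf{I. Symmetry.} The variable $\zeta$ has an even density $p$.
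\textbf{II. Heavy tails.} For some $\kappa\in(0,2]$ and $\Delta>0$, common to all pairs $(x,y)$,
\begin{equation}\label{eq:tail}
p(u)\le\Delta^\kappa|u|^{-1-\kappa}\qquad\text{for }|u|\ge s:=\Delta(2/\kappa)^{1/\kappa}.
\end{equation}
\end{assumption}

Note that $\sigma^2=s^2/\kappa$. The Lipschitz oracle of \cite{K24} satisfies Assumption~\ref{as:noise}, and its case $\kappa>2$ reduces to $\kappa=2$ (Appendix~\ref{app:noise}).

\subsection{Log-concave measures}
Let $Y$ be a centered real log-concave variable with standard deviation $v>0$. Then $\PP(Y\ge0)\ge1/e$, the density of $Y$ is at most $1/v$, and $\PP(|Y|>tv)\le e^{1-t}$ \cite[Section~5]{LV}. The last bound gives $\EE|Y|^k\le e\,k!\,v^k$, so $\EE e^Y\le1+v^2/2+e\sum_{k\ge3}v^k$. Hence
\begin{equation}\label{eq:lc}
\PP(Y\le v/8)\le1-\tfrac1e+\tfrac18\le e^{-1/4},\qquad\text{and}\qquad \EE e^Y\le e^{v^2}\ \text{ if }v\le\tfrac18 .
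\end{equation}
We also use the Brascamp--Lieb inequality \cite{BL,BobL}. If a probability density on an open convex set is proportional to $e^{-U}$, with $U\in C^2$ and $\nabla^2U\succ0$, then its covariance matrix is at most $\EE(\nabla^2U)^{-1}$ in the positive semidefinite order.

\section{Zeroth-order optimization with unknown symmetric noise}

We build the gradient estimate in \S\ref{sec:est}, present the method in \S\ref{sec:unc}, and treat general feasible sets in \S\ref{sec:con}. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Gradient estimation without knowing the tails}\label{sec:est}

\subsubsection{Estimating a center of symmetry}
Suppose that we can sample $Y=h+\zeta$ and want to estimate $h$. The sample median loses a factor $1/\kappa$ (Remark~\ref{rem:median}), because distant observations vote with full weight while carrying almost no information. We discard them with the redescending score
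\[
\psi_b(u)=\operatorname{sign}(u)\,\big(3b-\big||u|-3b\big|\big)_+ .
\]
Its slope is $1$ for $|u|<3b$, $-1$ for $3b<|u|<6b$, and $0$ beyond. Algorithm~\ref{alg:center} uses a first sample to find a scale $b$ at which the positive slope dominates, and a second sample to estimate $h$. The number $C_0$ is a sufficiently large absolute constant.

\begin{algorithm}[h]
\caption{\alg{Center}}\label{alg:center}
\begin{algorithmic}[1]
\REQUIRE Sampler of $Y$, accuracy $\nu>0$, level $\rho\le1/32$.
\FOR{$m=2,4,8,\dots$ such that $m\ge C_0\ell_m$, where $\ell_m=\ln(m/\rho)$,}
\STATE Draw fresh $Y_1,\dots,Y_m$. Set $j=\lceil m/2-\sqrt{m\ell_m}\rceil$ and $I=[Y_{(j)},Y_{(m+1-j)}]$ (order statistics).
\STATE Let $H(b)$ be the number of $Y_i$ within distance $b$ of the midpoint of $I$.
\IF{some $b\in2^{\mathbb Z}$ satisfies $b\ge|I|$, $\;H(8b)\le\frac32H(b)$ and $C_0b^2\le\nu^2H(b)$}
\STATE Take the least such $b$. Draw fresh $Y_1',\dots,Y_m'$ and set $S(\theta)=\sum_i\psi_b(Y_i'-\theta)$.
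\RETURN the midpoint of the least and the greatest minimizer of $|S|$ on $I$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Properties of \alg{Center}]\label{lem:center}
Let $\zeta$ have an even density. Then \alg{Center} stops almost surely. With probability at least $1-\rho/2$ its output equals $h+\omega$, where $\omega$ is a function of $h$ and the samples such that $\EE e^{a\omega}\le e^{a^2\nu^2/2}$ for all $a\in\R$. If \eqref{eq:tail} also holds, then with probability at least $1-\rho/2$ it draws at most
\[
C\Big(\frac{\sigma^2}{\nu^2}+m_\rho\Big)\ \text{samples},\qquad m_\rho:=\frac1{\kappa^2}\ln\frac1{\kappa\rho}.
\]
\end{lemma}

\subsubsection{Finite differences}
The noise in a difference quotient does not grow as the step shrinks. We can therefore take a very small step, after a random shift that moves the point away from the kinks of $f$, as in \cite{LSV}.

\begin{lemma}[Approximate subgradient]\label{lem:fd}
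Let Assumption~\ref{as:f} hold, let $x\in Q$, $\eps_0\le MR$, $\rho\le1$, and let $(e_i)$ be an orthonormal basis. Set $r=\min\{r_0,\eps_0/M\}/(4\sqrt d)$ and $\tau=r\rho\eps_0/(4dMR)$. Draw $z$ uniformly from the cube $x+\sum_i[-r,r]e_i$, and put $h=\tau^{-1}\sum_i(f(z+\tau e_i)-f(z))e_i$. With probability at least $1-\rho$,
\begin{equation}\label{eq:sub}
\|h\|\le2M\qquad\text{and}\qquad f(y)\ge f(x)+\la h,y-x\ra-\eps_0\quad\text{for all }y\in Q.
\end{equation}
\end{lemma}

Fix a design $A=\sum_ia_ie_ie_i^\top$. The estimate $\alg{Grad}(z,\nu)$ is obtained by running \alg{Center}, for each $i$, on the quotient $(f(z+\tau e_i,\xi)-f(z,\xi))/\tau$ with accuracy $a_i\nu$ and level $\rho$. By Lemma~\ref{lem:center}, outside an event of probability at most $d\rho$, it equals $h+\omega$, where
\begin{equation}\label{eq:grad}
\EE e^{\la v,\omega\ra}\le e^{\nu^2\|Av\|^2/2}\quad(v\in\R^d),\qquad\text{and it costs at most }\ C\Big(\frac{\sigma^2}{\nu^2}+d\,m_\rho\Big)\text{ calls}.
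\end{equation}

\subsection{\alg{ZO-TiltCut} for unconstrained problems}\label{sec:unc}

The method keeps a log-concave density $p_t$ on $Q$, with mean $x_t$ and covariance $\Sigma_t$. It measures gradients in the norm $|v|_t=(v^\top\Sigma_tv)^{1/2}$. A gradient that is small in this norm is used for an exponential tilt, where a rough estimate suffices because errors cancel over time. A large gradient is used for a cut, which needs an accurate estimate. Only $\tO(d)$ cuts can occur, so we attempt them rarely and at random times.

The initial density is chosen so that no sequence of tilts and cuts can make the noise large in $|\cdot|_t$. Let $\Psi$ be the convex conjugate of $F(\theta)=\EE\max_{y\in AQ}\la\theta+Z,y\ra$.

\begin{lemma}[Initial density]\label{lem:prior}
We have $-W_A\le\Psi\le0$ on $AQ$. Let $K>0$ and $v\in\R^d$. On any convex body contained in $Q$, the density proportional to $\exp(-K\Psi(Ax)/W_A+\la v,x\ra)$ has a covariance $\Sigma$ with $\tr(A\Sigma A)\le W_A^2/K$.
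\end{lemma}

None of the parameters depends on the noise. Put
\[
\eps_0=\frac{\eps}{660},\quad \delta=\frac{\eps_0}{2dMR},\quad \lambda=\ln\frac{16}\beta,\quad K=d\ln\frac1\delta+\lambda,\quad \Gamma^2=W_A^2+\lambda D_A^2 .
\]
Let $n$ be the least positive integer with $n\ge5000\,\ell K^2D_A^2/\Gamma^2$, where $\ell=\ln(100n/\beta)$. Finally, put
\[
T=\eps_0\sqrt{\frac nK},\quad \eta=\frac K{n\eps_0},\quad q=\frac{1060K}n,\quad \nu=\frac{\eps_0\sqrt n}\Gamma,\quad \bar\nu=\frac T{64D_A\sqrt\ell},\quad \rho=\frac\beta{12nd}.
\]

\begin{algorithm}[h]
\caption{\alg{ZO-TiltCut}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Convex body $Q$, design $A$, and $M,R,r_0,\eps,\beta$.
\STATE Set $p_1(x)\propto\exp(-K\Psi(Ax)/W_A)$ on $Q$, and $\cI=\emptyset$.
\FOR{$t=1,\dots,n$}
\STATE Compute the mean $x_t$ and covariance $\Sigma_t$ of $p_t$. Draw $z_t$ around $x_t$ as in Lemma~\ref{lem:fd}.
\STATE Set $p_{t+1}=p_t$, and toss a coin with heads probability $q$.
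\IF{heads}
\STATE $\bar g_t=\alg{Grad}(z_t,\bar\nu)$.
\STATE \emph{Cut:} if $|\bar g_t|_t\ge T$, set $p_{t+1}(x)\propto p_t(x)\,\mathbf 1\{\la\bar g_t,x-x_t\ra\le T/8\}$.
\ELSE
\STATE Draw independent $g_t'=\alg{Grad}(z_t,\nu)$ and $g_t=\alg{Grad}(z_t,\nu)$.
\STATE \emph{Tilt:} if $|g_t'|_t\le4T$, set $p_{t+1}(x)\propto p_t(x)\,e^{-\eta\la g_t,x\ra}$ and add $t$ to $\cI$.
\ENDIF
\ENDFOR
\ENSURE $\hat x=|\cI|^{-1}\sum_{t\in\cI}x_t$ (or $x_1$ if $\cI$ is empty).
\end{algorithmic}
\end{algorithm}

For an unconstrained problem we take $Q=B_R(x^0)$, $r_0=R$ and $A=\sqrt d\,I$. If $\eps\le MR/\sqrt d$, we run \alg{ZO-TiltCut}. Otherwise we run the projected subgradient method with the estimate \alg{Grad}, as specified in Appendix~\ref{app:thms}.

\begin{theorem}[Convergence for unconstrained problems]\label{thm:ball}
Let $f$ be convex with a minimizer $x^*\in B_R(x^0)$, and let it be $M$-Lipschitz on $B_{3R}(x^*)$. Under Assumption~\ref{as:noise}, with probability at least $1-\beta$, the method above returns an $\eps$-solution after at most
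\begin{equation}\label{eq:main}
C\,\frac{\sigma^2R^2\,d\,(d+\ln\frac1\beta)}{\eps^2}+\tO\Big(\frac d{\kappa^2}\min\Big\{d,\frac{M^2R^2}{\eps^2}\Big\}\Big)
\end{equation}
oracle calls. It has $\tO(\min\{d,M^2R^2/\eps^2\})$ iterations, and its only inputs are $x^0,M,R,\eps,\beta$. Under part~I of Assumption~\ref{as:noise} alone, it still stops almost surely and returns an $\eps$-solution with probability at least $1-\beta$.
\end{theorem}

\subsubsection{Discussion}
\textbf{Optimality.} Theorem~\ref{thm:low} below matches the first term of \eqref{eq:main} up to an absolute constant.

For fixed $\kappa$, the second term is optimal up to logarithms by the result of Zhang et al.\ \cite{Zhang}. For $d$ above and $\eps$ below absolute thresholds, they show that any randomized method with success probability $1/2$ needs $c\,dk/\ln k$ exact values on the unit ball, where $k=\min\{d,\eps^{-2}\}$. Their hard functions are maxima of linear forms of norm at most $2$, so values outside the ball follow by scaling. Adding $2\dist(\cdot,B_1(0))$ makes the problem unconstrained, and two exact values simulate one noisy call. Thus \eqref{eq:main} gives the complexity at all noise levels.

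\noindent\textbf{Size of the gain.} The ratio of \eqref{eq:old} to the first term of \eqref{eq:main} is, apart from logarithms, $\kappa^{-1}(4^{1/\kappa}+M^2/(d\sigma^2))$. When $\sigma\le\eps/R$, the whole bound is $\tO(d^2/\kappa^2)$, whereas \eqref{eq:old} still contains $dM^2R^2/\eps^2$.

\subsubsection{Other objectives and oracles}
\begin{remark}[Strongly convex objective]\label{rem:sc}
Let $f$ also be $\mu$-strongly convex, and let $\eps\le\mu R^2/4$. Put $R_j=2^{-j/2}R$ and $\eps_j=\mu R_j^2/4$, and let $J$ be the first index with $\eps_J\le\eps$. For $j=0,\dots,J$, apply Theorem~\ref{thm:ball} from the previous output, with radius $R_j$, accuracy $\eps_j$ and level $\beta_j=2^{j-J-1}\beta$. By strong convexity, a successful run ends within $R_{j+1}$ of $x^*$. Since $R_j^2/\eps_j^2\le8\cdot2^{j-J}/(\mu\eps)$, the costs sum to
$O\big(\sigma^2d(d+\ln\frac1\beta)/(\mu\eps)\big)+\tO(d^2/\kappa^2)$.
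\end{remark}

\begin{remark}[Independent oracle]\label{rem:ind}
For the second oracle of \cite{K24}, bound \eqref{eq:tail} holds for the noise in the difference itself. Replace the median in their Algorithm~1 by \alg{Center} with accuracy $\eps/(4\sqrt d)$, and keep their smoothing radius $\eps/(4M)$. The error $\omega$ of Lemma~\ref{lem:center} adds no bias to their gradient estimate, and it adds at most $dM^2/4$ to the second moment. Their convergence theorem for bounded variance \cite[Appendix~B.2]{K24} then requires $\tO(dM^2R^2/\eps^2)$ estimates. With a union bound over the failures of \alg{Center}, each costs $\tO(\kappa^{-2}+d\sigma^2/\eps^2)$ calls. Thus the adaptivity and the gain $4^{1/\kappa}/\kappa$ in the noise term hold for this oracle too.
\end{remark}

\subsection{\alg{ZO-TiltCut} for constrained problems}\label{sec:con}

\begin{theorem}[Convergence on a convex body]\label{thm:body}
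For every convex body $Q$ there is a design $A$ such that, under Assumptions~\ref{as:f} and~\ref{as:noise}, with probability at least $1-\beta$, \alg{ZO-TiltCut} returns an $\eps$-solution in $Q$ after at most
\[
C\,\frac{\sigma^2\big(W(Q)^2+D(Q)^2\ln\frac1\beta\big)}{\eps^2}+\tO\Big(\frac{d^3}{\kappa^2}\Big)
\]
oracle calls. The guarantee on the output needs only part~I of Assumption~\ref{as:noise}.
\end{theorem}

\noindent\textbf{Comparison with mirror descent.} In place of $W(Q)$, Theorem~2 of \cite{K24} has $d\,a_qD_\Psi$. Here $D_\Psi$ is a Bregman diameter, which is at least the $\ell_p$-diameter of $Q$, and $1/p+1/q=1$. The constant $a_q\ge d^{1/q-1/2}$ satisfies $\EE\|Z\|_q\le\sqrt d\,a_q$. Consequently $W(Q)\le\sqrt d\,w(Q)\le d\,a_qD_\Psi$ in each of their setups.

The gap can be polynomial in $d$. Take an ellipsoid with semi-axes $R/i$, $i=1,\dots,d$, whose longest axis is parallel to $(1,\dots,1)$. Then $(d\,a_qD_\Psi)^2\ge d^2R^2$ for every $p$. The design along the axes with $a_i^2=i\ln(ed)$ gives $W(Q)^2\le R^2\ln^2(ed)$.

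\section{Lower bounds for symmetric noise}\label{sec:low}

The hard noise has the form $f(x,\xi)=f(x)+\la\xi,x\ra$, where $\xi$ is a multivariate Student vector. It satisfies the original assumption of \cite{K24} with the given $\kappa$ and $\Delta$ (Lemma~\ref{lem:student}). The algorithm may know the law of $\xi$, sees both returned values, and may query and answer anywhere in $\R^d$.

\begin{theorem}[Lower bound]\label{thm:low}
Let $\kappa\in(0,2]$, $\Delta>0$ and $\eps\le c_QMR$, where $c_Q>0$ depends only on $Q$ and $R$. Suppose that a randomized algorithm makes at most $N$ calls to this oracle. Suppose also that it returns an $\eps$-solution with probability at least $1-\beta$ for every convex $f:\R^d\to\R$ that is $M$-Lipschitz on $B_{5R}(x^0)$ and has a global minimizer in $Q$. Then
\[
N\ge c\,\frac{\sigma^2}{\eps^2}\Big(\frac{W(Q)^2}{\ln^5(2d)}+D(Q)^2\ln\frac1\beta\Big).
\]
For $Q=B_R(x^0)$, the constant $c_Q$ is absolute and $N\ge c\,\sigma^2R^2d(d+\ln\frac1\beta)/\eps^2$.
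\end{theorem}

In particular, the factor $\kappa^{-1}(2/\kappa)^{2/\kappa}$ cannot be reduced.

\section{Discussion}

\subsection{Limitations}
\textbf{Computation and depth.} We count oracle calls in exact arithmetic. \alg{ZO-TiltCut} uses exact moments of log-concave densities and very small difference steps, and we make no claim about its running time. For $d^{1/4}\ll MR/\eps\ll d^{3/4}$, the method of \cite{K24} with large batches has fewer sequential iterations than ours.

\noindent\textbf{Remaining gaps.} Our lower-order term has a factor $\kappa^{-2}$, where the noise-free term of \eqref{eq:old} has $\kappa^{-1}$. For general $Q$, we do not know whether the $d^3$ in Theorem~\ref{thm:body} or the logarithmic loss in Theorem~\ref{thm:low} is necessary. We do not claim optimality for the independent oracle. With sub-Gaussian noise, that oracle admits rates $\mathrm{poly}(d)/\eps^2$ \cite{Fokkema,Cubic}, and the dependence on $d$ must be superquadratic \cite{RH}.

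\subsection{Comparison with earlier work}
\textbf{Closest results.} The model is that of \cite{K24}. Marsden et al.\ \cite{Marsden} use $\tO(d+\sigma_I^2R^2/\eps^2)$ stochastic gradients when the noise in each direction is at most $\sigma_I/\sqrt d$ with high probability, and they prove a nearly matching lower bound. At $d$ calls per gradient, this corresponds to $\tO(d^2+d^2\Delta^2R^2/\eps^2)$ for fixed, known $\kappa$ and $\Delta$. The removal of $M$ on the ball up to logarithms should therefore be credited to them. So should the observation that a cut needs to be accurate only in the direction of $x^*$. Our additions are the exact order in $d,\eps,\beta,\kappa$ jointly, the adaptation to unknown noise, and the characterization on every convex body. On the ellipsoid of \S\ref{sec:con}, the last of these also improves their leading term by a factor of nearly $d^2$.

\noindent\textbf{Techniques.} Redescending scores are classical \cite{Hampel}. The median interval is used for adaptation in \cite{DLLZ}, and finite-sample estimation of a center of symmetry is studied in \cite{GLP}. Our cuts come from the center-of-gravity method \cite{Levin}, and our tilts from continuous exponential weights \cite{HAK}. The function $F$ is the Gaussian smoothing used for online linear optimization in \cite{ALST}. Widths optimized over designs appear in linear bandits \cite{KS,Maiti}, where they give the cost of non-adaptive methods and adaptivity can gain a polynomial factor \cite{Maiti}. Linear and quadratic hard instances for zeroth-order problems appear in \cite{Shamir,Duchi}. The Gaussian comparison in our lower bound follows an idea of \cite{KN}.

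\begin{thebibliography}{99}\small
\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, A.~Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem{BobL} S.~Bobkov, M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom.\ Funct.\ Anal.}, 2000.
\bibitem{BL} H.~Brascamp, E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J.\ Funct.\ Anal.}, 1976.
\bibitem{DLLZ} L.~Devroye, S.~Lattanzi, G.~Lugosi, N.~Zhivotovskiy. On mean estimation for heteroscedastic random variables. arXiv:2010.11537.
\bibitem{Duchi} J.~Duchi, M.~Jordan, M.~Wainwright, A.~Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans.\ Inf.\ Theory}, 2015.
\bibitem{Fokkema} H.~Fokkema, D.~van der Hoeven, T.~Lattimore, J.~Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
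\bibitem{GLP} S.~Gupta, J.~Lee, E.~Price. Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.
\bibitem{Hampel} F.~Hampel. The influence curve and its role in robust estimation. \emph{J.\ Amer.\ Statist.\ Assoc.}, 1974.
\bibitem{HAK} E.~Hazan, A.~Agarwal, S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem{KN} S.~Kakade, A.~Ng. Online bounds for Bayesian algorithms. NIPS, 2004.
\bibitem{KS} J.~Katz-Samuels, L.~Jain, Z.~Karnin, K.~Jamieson. An empirical process approach to the union bound. NeurIPS, 2020.
\bibitem{KLe} B.~Klartag, J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom.\ Funct.\ Anal.}, 2025.
\bibitem{K23} N.~Kornilov et al. Accelerated zeroth-order method for non-smooth stochastic convex optimization problem with infinite variance. NeurIPS, 2023.
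\bibitem{K24} N.~Kornilov, Y.~Dorn, A.~Lobanov, N.~Kutuzov, I.~Shibaev, E.~Gorbunov, A.~Nazin, A.~Gasnikov. Median clipping for zeroth-order non-smooth optimization and multi-armed bandit. arXiv:2402.02461.
\bibitem{LSV} Y.~T.~Lee, A.~Sidford, S.~Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
\bibitem{Levin} A.~Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math.\ Dokl.}, 1965.
\bibitem{LV} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct.\ Algorithms}, 2007.
\bibitem{Maiti} A.~Maiti, Y.~Xu, K.~Jamieson. On the power of adaptivity for $\eps$-best arm identification in linear bandits. arXiv:2605.15663.
\bibitem{Marsden} A.~Marsden, L.~O'Carroll, A.~Sidford, C.~Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.
\bibitem{Pisier} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge, 1989.
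\bibitem{Protasov} V.~Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. \emph{Math.\ Notes}, 1996.
\bibitem{Puchkin} N.~Puchkin, E.~Gorbunov, N.~Kutuzov, A.~Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. AISTATS, 2024.
\bibitem{RH} N.~Rajaraman, Y.~Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
\bibitem{Rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton, 1970.
\bibitem{RS} C.~Rogers, G.~Shephard. The difference body of a convex body. \emph{Arch.\ Math.}, 1957.
\bibitem{Shamir} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
\bibitem{Cubic} Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.
\bibitem{Zhang} H.~Zhang, C.~Zhang, Z.~Qi, Z.~Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
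\end{thebibliography}

\appendix

\section{Remarks on the noise model}\label{app:noise}

The Lipschitz oracle of \cite[Assumption~3]{K24} requires the noise in $f(x,\xi)-f(y,\xi)$ to have an even density bounded by
\begin{equation}\label{eq:orig}
\frac{|\gamma B(x,y)|^\kappa}{|B(x,y)|^{1+\kappa}+|u|^{1+\kappa}},\qquad\text{where }|\gamma B(x,y)|\le\Delta\|x-y\|.
\end{equation}
Dropping the first term of the denominator and rescaling gives $p(u)\le\Delta^\kappa|u|^{-1-\kappa}$ for all $u\neq0$, which implies \eqref{eq:tail}. If $\kappa>2$, this bound is at most $\Delta^2|u|^{-3}$ for $|u|\ge\Delta$, which is \eqref{eq:tail} with $\kappa=2$.

\begin{lemma}[Student noise]\label{lem:student}
Let $\kappa\in(0,2]$, $s_0=s/2$ and $\xi=s_0Z/\sqrt X$, where $X\sim\chi^2_\kappa$ is independent of $Z$. The oracle $f(x,\xi)=f(x)+\la\xi,x\ra$ satisfies \eqref{eq:orig}. For every orthogonal projector $\Pi$ and all $a,a'\in\R^d$,
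\[
\KL\big(\Pi(a+\xi)\,\big\|\,\Pi(a'+\xi)\big)\le2\|\Pi(a-a')\|^2/\sigma^2 .
\]
\end{lemma}

\begin{proof}
For a unit vector $e$, the variable $\la\xi,e\ra$ has the Student density $p(u)=c_\kappa s_0^\kappa(s_0^2+u^2)^{-(1+\kappa)/2}$. Here
\[
c_\kappa^{-1}=\int(1+u^2)^{-(1+\kappa)/2}du\ge\int(1+|u|)^{-1-\kappa}du=2/\kappa .
\]
Hence $c_\kappa s_0^\kappa\le2^{-\kappa}\Delta^\kappa$. Also $2^\kappa(s_0^2+u^2)^{(1+\kappa)/2}\ge(2^\kappa-1)s_0^{1+\kappa}+|u|^{1+\kappa}$. Define $s_1$ by $s_1^{1+\kappa}=(2^\kappa-1)s_0^{1+\kappa}$. Then \eqref{eq:orig} holds with $B(x,y)=s_1\|x-y\|$ and $\gamma=\Delta/s_1$.

Revealing $X$ can only increase the divergence. Given $X$, both laws are Gaussian and their divergence is $X\|\Pi(a-a')\|^2/(2s_0^2)$. Finally, $\EE X/(2s_0^2)=2\kappa/s^2=2/\sigma^2$.
\end{proof}

\begin{remark}[Loss of the median]\label{rem:median}
For this noise $p(0)\le\kappa/s$. The median of $m$ samples therefore has asymptotic variance $1/(4p(0)^2m)\ge\sigma^2/(4\kappa m)$.
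\end{remark}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:center}}

Let $\alpha(a)=\PP(|\zeta|\le a)$. Imagine that both samples of every stage $m$ are drawn in advance. At a given stage, let $N(a)$ and $N'(a)$ count the points of the first and the second sample within distance $a$ of $h$.

\textbf{A good event.} Let $\mathcal E$ be the event that, at every stage, $h\in I$ and
\begin{equation}\label{eq:counts}
|N(a)-m\alpha(a)|,\ |N'(a)-m\alpha(a)|\le m\alpha(a)/100+C_1\ell_m\qquad\text{for all }a>0.
\end{equation}
Hoeffding's inequality gives $\PP(h\notin I)\le2e^{-2\ell_m}$. Apply Bernstein's inequality at the $m$ quantiles $\alpha(a)=i/m$, and use monotonicity between them. For an absolute $C_1$, this shows that \eqref{eq:counts} fails with probability at most $4me^{-2\ell_m}$. Thus $\PP(\mathcal E^c)\le\sum_m6\rho^2/m\le\rho/4$. The event $\mathcal E$ does not depend on the signs of the differences $Y_i'-h$.

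\textbf{Termination.} Fix $b\in2^{\mathbb Z}$ with $\alpha(b/2)>3/4$. With probability tending to one as $m\to\infty$, we have $I\subseteq[h-b/2,h+b/2]$ and $H(b)\ge N(b/2)\ge2m/3$. For large $m$ all three tests then pass. So \alg{Center} stops almost surely.

\textbf{Accuracy.} Suppose that $\mathcal E$ holds and the algorithm stops with $m$ and $b$. Write $H=H(b)$. Since $b\ge|I|$, all sample points in $I$ are counted, so
\[
H\ge2\sqrt{m\ell_m}\ge2\sqrt{C_0}\,\ell_m\ge100C_1\ell_m
\]
for large $C_0$. The midpoint of $I$ is within $b/2$ of $h$. Hence $N(2b)\ge H$ and $N(7b)\le H(8b)\le1.5H$. Applying \eqref{eq:counts} to both samples gives
\[
N'(2b)\ge0.9H,\qquad N'(7b)\le1.6H .
\]
For $\theta\in I$ we have $|\theta-h|\le b$. So $\psi_b'(Y_i'-\theta)$ equals $1$ if $|Y_i'-h|<2b$, equals $0$ if $|Y_i'-h|>7b$, and is at least $-1$ otherwise. Almost everywhere on $I$, therefore,
\[
-S'(\theta)\ge2N'(2b)-N'(7b)\ge0.2H .
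\]
The output $\hat h$ is then the unique minimizer of $|S|$ on $I$. In particular $|S(\hat h)|\le|S(h)|$, and so $|\hat h-h|\le10|S(h)|/H$.

Condition on all first samples and on all moduli $|Y_i'-h|$. Then $S(h)$ is a sum of independent symmetric signs whose squared weights add up to at most $9b^2\cdot1.6H$. We have $1440b^2/H\le\nu_1^2:=1440\nu^2/C_0$, so Hoeffding's inequality gives
\[
\PP(|\hat h-h|>t)\le2e^{-t^2/(2\nu_1^2)}+\rho/4\qquad(t>0).
\]
Choose $t_0$ with $2e^{-t_0^2/(2\nu_1^2)}=\rho/4$, and put $\omega=(\hat h-h)\mathbf 1\{|\hat h-h|\le t_0\}$. Then $\PP(\hat h\ne h+\omega)\le\rho/2$, and $\PP(|\omega|>t)\le4e^{-t^2/(2\nu_1^2)}$ for all $t$. Reflecting all samples about $h$ reflects $\hat h$, so $\omega$ is symmetric. A centered variable with these tails satisfies $\EE e^{a\omega}\le e^{Ca^2\nu_1^2}$, which is at most $e^{a^2\nu^2/2}$ for large $C_0$.

\textbf{Cost.} Bound \eqref{eq:tail} reads $p(u)\le\frac\kappa2s^\kappa|u|^{-1-\kappa}$. For $a\ge s$, integration gives
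\[
\alpha(a)\ge1-(s/a)^\kappa\ge(s/a)^\kappa\kappa\ln(a/s),\qquad
\alpha(18a)-\alpha(a)\le(s/a)^\kappa\kappa\ln18 .
\]
Take $b\in2^{\mathbb Z}$ with $18^3s\le b/2<2\cdot18^3s$, and write $\alpha=\alpha(b/2)$. Then $\alpha(9b)\le\frac43\alpha$ and $\alpha\ge1-e^{-\kappa}\ge\kappa/3$.

Consider the least power of two $m\ge C(\sigma^2/\nu^2+m_\rho)$. For large $C$ it satisfies
\[
m\ge C_0\ell_m,\qquad m\alpha>4\sqrt{m\ell_m},\qquad m\alpha\ge100C_1\ell_m,\qquad 0.98\,m\alpha\,\nu^2\ge C_0b^2 .
\]
The last inequality uses $b^2/\alpha=O(s^2/\kappa)=O(\sigma^2)$. By Hoeffding's inequality, outside an event of probability $2e^{-2\ell_m}\le\rho/4$, at most $m(1-\alpha)/2+\sqrt{m\ell_m}<j$ points lie on each side of $[h-b/2,h+b/2]$. Then $I$ is contained in this interval, and on $\mathcal E$
\[
H(b)\ge N(b/2)\ge0.98\,m\alpha,\qquad H(8b)\le N(9b)\le1.36\,m\alpha .
\]
All three tests pass, so the algorithm stops no later than this stage, having drawn at most $3m$ samples. \qed

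\subsection{Proof of Lemma~\ref{lem:fd}}

All points used lie within $r_0/2$ of $Q$, and $f$ is differentiable at $z$ almost surely. Fix all coordinates of $z-x$ except the $i$-th, and let $\varphi$ be $f$ as a function of that coordinate. By convexity, for almost every $u$,
\[
0\le\frac{\varphi(u+\tau)-\varphi(u)}\tau-\varphi'(u)\le\varphi'(u+\tau)-\varphi'(u).
\]
The integral of the right side over $[-r,r]$ is at most $2M\tau$. Summing over $i$ gives $\EE\|h-\nabla f(z)\|\le dM\tau/r=\rho\eps_0/(4R)$. By Markov's inequality, $\|h-\nabla f(z)\|\le\eps_0/(4R)$ with probability at least $1-\rho$. On this event $\|h\|\le2M$, and for $y\in Q$
\[
f(y)\ge f(z)+\la\nabla f(z),y-z\ra\ge f(x)+\la h,y-x\ra-2M\|z-x\|-2R\|h-\nabla f(z)\| .
\]
Each of the last two terms is at most $\eps_0/2$. \qed

\subsection{Proof of Lemma~\ref{lem:prior}}

Let $\varphi$ be the support function of $AQ$, so that $F(\theta)=\EE\varphi(\theta+Z)$. Jensen's inequality and subadditivity give $\varphi\le F\le\varphi+W_A$. Taking conjugates shows that $-W_A\le\Psi\le0$ on $AQ$ and $\Psi=+\infty$ elsewhere.

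The function $F$ is smooth. Since $\nabla\varphi\in AQ$ almost everywhere, Gaussian integration by parts gives
\[
\tr\nabla^2F(\theta)=\EE\la\nabla\varphi(\theta+Z),Z\ra\le\EE\varphi(Z)=W_A .
\]
For $e\ne0$, the number $e^\top\nabla^2F(\theta)e$ is the integral of a positive Gaussian density against the nonnegative measure $\partial_e^2\varphi$. This measure is nonzero, because $\varphi(e)+\varphi(-e)>0=2\varphi(0)$. Thus $\nabla^2F\succ0$.

By \cite[Theorem~26.5]{Rock}, $\nabla F$ maps $\R^d$ bijectively onto the interior of $AQ$, with inverse $\nabla\Psi$. On that interior $\Psi$ is therefore smooth, and $(\nabla^2\Psi)^{-1}=\nabla^2F\circ\nabla\Psi$. In the variable $y=Ax$, our density has the potential $K\Psi(y)/W_A$ plus a linear term. The Brascamp--Lieb inequality now gives $\tr(A\Sigma A)\le(W_A/K)\,W_A$. \qed

\subsection{Analysis of \alg{ZO-TiltCut}}

\begin{proposition}\label{prop:main}
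Let Assumptions~\ref{as:f} and~\ref{as:noise} hold, and let $A$ be any design. With probability at least $1-\beta$, \alg{ZO-TiltCut} returns an $\eps$-solution after at most $C(\sigma^2\Gamma^2/\eps^2+nd\,m_\rho)$ calls. Part~II of Assumption~\ref{as:noise} is needed only for the number of calls.
\end{proposition}

We first record a standard consequence of the moment bound in \eqref{eq:grad}. If $S\succeq0$ and $\nu^2\tr(ASA)\le v^2$ with $v>0$, then
\begin{equation}\label{eq:quad}
\EE\,\omega^\top S\omega\le v^2,\qquad \EE\exp\frac{\omega^\top S\omega}{4v^2}\le\sqrt2,\qquad \PP(\omega^\top S\omega>4v^2\ell)\le\sqrt2e^{-\ell}.
\end{equation}
The first bound holds because $\EE\omega\omega^\top\preceq\nu^2A^2$. For the second, apply $e^{\|y\|^2/2}=\EE_Ze^{\la y,Z\ra}$ to $y=S^{1/2}\omega/(\sqrt2v)$. This bounds the expectation by $\EE\exp(\nu^2\|AS^{1/2}Z\|^2/(4v^2))$, which is at most $\EE e^{Z_1^2/4}=\sqrt2$ by diagonalization and Jensen's inequality. The third follows from Markov's inequality.

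\begin{proof}[Proof of Proposition~\ref{prop:main}]
Since $W_A\le\sqrt dD_A$, we have $\Gamma^2\le KD_A^2$, and hence $n\ge5000K\ell$. It follows that
\begin{equation}\label{eq:par}
q\le\tfrac14,\qquad T\ge64\eps_0,\qquad 8\eta T\sqrt\ell\le\tfrac18,\qquad n\eta^2T^2=n\eta\eps_0=K .
\end{equation}
A cut keeps a neighborhood of $x_t$, so the support $Q_t$ of $p_t$ is always a convex body. Lemma~\ref{lem:prior} gives $\tr(A\Sigma_tA)\le W_A^2/K\le D_A^2$, and so $\nu^2\tr(A\Sigma_tA)\le T^2$.

Let $Q^*=x^*+\delta(Q-x^*)$, and let $u$ be its centroid. On $Q^*$ we have $f\le f^*+\eps_0$.

\textbf{Step 1: a modified run.} Replace the output of each call to \alg{Center} by the value $h+\omega$ from Lemma~\ref{lem:center}. The true and the modified runs agree as long as these replacements change nothing. There are at most $2nd$ calls to \alg{Center} and $n$ uses of Lemma~\ref{lem:fd}. Outside an event of probability $3nd\rho=\beta/4$, the runs therefore agree, the cost bounds in \eqref{eq:grad} hold, and \eqref{eq:sub} holds for the difference vector $h_t$ at every $x_t$.

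We analyze the modified run, and we imagine that all three estimates are drawn in each iteration:
\[
g_t=h_t+\omega_t,\qquad g_t'=h_t+\omega_t',\qquad \bar g_t=h_t+\bar\omega_t .
\]
Given the past and $z_t$, the three errors and the coin are independent. The errors satisfy the moment bound in \eqref{eq:grad} with accuracies $\nu,\nu,\bar\nu$. Call iteration $t$ \emph{steep} if $|h_t|_t>2T$, and let $n_s$ be the number of steep iterations.

\textbf{Step 2: concentration.} Apply \eqref{eq:quad} to the three errors with $S=\Sigma_t$. Apply it also to $\bar\omega_t$ with $S=(x^*-x_t)(x^*-x_t)^\top$ and with $S=A^{-2}$. Outside an event of probability $5\sqrt2ne^{-\ell}\le\beta/8$, for all $t$,
\begin{equation}\label{eq:E1}
|\omega_t|_t,\,|\omega_t'|_t\le2T\sqrt\ell,\qquad |\bar\omega_t|_t,\,|\la\bar\omega_t,x^*-x_t\ra|\le\frac T{32},\qquad \|A^{-1}\bar\omega_t\|\le\frac{T\sqrt d}{32D_A}.
\end{equation}
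Each of the next five bounds fails with probability at most $e^{-\lambda}=\beta/16$.

Iterating the exponential bound in \eqref{eq:quad} gives
\begin{equation}\label{eq:E2}
\sum_{t=1}^n\big(|\omega_t|_t^2+|\omega_t'|_t^2\big)\le4T^2(n\ln2+\lambda)\le4nT^2 .
\end{equation}
Whether $t\in\cI$ is decided without $\omega_t$, and $\|A(u-x_t)\|\le D_A$. The Azuma bound for sub-Gaussian increments thus gives
\begin{equation}\label{eq:E3}
\sum_{t\in\cI}\la\omega_t,u-x_t\ra\le\nu D_A\sqrt{2n\lambda}\le2n\eps_0 .
\end{equation}
Let $X_t$ be adapted indicators with conditional means $q_t$. Exponential supermartingales give each of $\sum X_t\ge\frac12\sum q_t-\lambda$ and $\sum X_t\le2\sum q_t+\lambda$ with probability at least $1-e^{-\lambda}$. A non-steep iteration enters $\cI$ whenever the coin shows tails and $|\omega_t'|_t\le2T$. By \eqref{eq:quad} and Markov's inequality, this has conditional probability at least $\frac34\cdot\frac34\ge\frac12$. Hence
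\begin{equation}\label{eq:E4}
\#\{\text{steep with heads}\}\ge\frac{qn_s}2-\lambda,\qquad |\cI|\ge\frac{n-n_s}4-\lambda,\qquad \#\{\text{heads}\}\le2qn+\lambda .
\end{equation}
The total failure probability is at most $\beta/4+\beta/8+5\beta/16<\beta$. From now on we assume that none of these failures occurs.

\textbf{Step 3: cuts preserve $Q^*$.} Let $y\in Q^*$. By \eqref{eq:sub} and \eqref{eq:par},
\[
\la h_t,y-x_t\ra\le f(y)-f(x_t)+\eps_0\le2\eps_0\le T/16 .
\]
Since $\|A(y-x^*)\|\le\delta D_A\le D_A/\sqrt d$, \eqref{eq:E1} gives
\[
\la\bar\omega_t,y-x_t\ra=\la\bar\omega_t,x^*-x_t\ra+\la A^{-1}\bar\omega_t,A(y-x^*)\ra\le T/16 .
\]
Thus $\la\bar g_t,y-x_t\ra\le T/8$, and $Q^*\subseteq Q_{n+1}$.

\textbf{Step 4: the potential.} Define
\[
\Phi_t=\int_{Q_t}p_1(x)\exp\Big(-\eta\sum_{j\in\cI,\,j<t}\la g_j,x-x_j\ra\Big)dx,\qquad \Phi_1=1 .
\]
The normalized integrand is $p_t$. For $X\sim p_t$, the variable $\la v,X-x_t\ra$ is centered and log-concave, with standard deviation $|v|_t$. By \eqref{eq:lc}, a cut multiplies $\Phi_t$ by at most $e^{-1/4}$.

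For $t\in\cI$ we have $|g_t|_t\le4T+|\omega_t'|_t+|\omega_t|_t\le8T\sqrt\ell$. By \eqref{eq:par} and \eqref{eq:lc}, the tilt multiplies $\Phi_t$ by at most $e^{\eta^2|g_t|_t^2}$. By \eqref{eq:E2}, $\sum_{t\in\cI}|g_t|_t^2\le3(16+4)nT^2$. If $n_c$ is the number of cuts, we obtain
\[
\ln\Phi_{n+1}\le60K-n_c/4 .
\]
In the other direction, $p_1\ge e^{-K}/\vol Q$ by Lemma~\ref{lem:prior}, and $\vol Q^*/\vol Q=\delta^d\ge e^{-K}$. Restricting the integral to $Q^*$ and applying Jensen's inequality gives
\[
\ln\Phi_{n+1}\ge-2K+\eta\sum_{t\in\cI}\la g_t,x_t-u\ra .
\]
By \eqref{eq:sub}, $\la h_t,x_t-u\ra\ge f(x_t)-f^*-2\eps_0$. Combining these bounds with \eqref{eq:E3} and $n\eta\eps_0=K$, we get
\begin{equation}\label{eq:key}
\eta\sum_{t\in\cI}\big(f(x_t)-f^*\big)+\frac{n_c}4\le66K .
\end{equation}

\textbf{Step 5: accuracy.} Both terms in \eqref{eq:key} are nonnegative, so $n_c\le264K$. By \eqref{eq:E1}, every steep iteration with heads produces a cut. Then \eqref{eq:E4} and $\lambda\le K$ give $qn_s\le530K$, that is, $n_s\le n/2$. Hence $|\cI|\ge n/8-\lambda\ge n/10$. By convexity and \eqref{eq:key},
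\[
f(\hat x)-f^*\le\frac{660K}{\eta n}=660\eps_0=\eps .
\]

\textbf{Step 6: cost.} There are at most $2n$ estimates in total, and at most $2qn+\lambda\le2121K$ of them have accuracy $\bar\nu$. Moreover,
\[
\frac n{\nu^2}=\frac{\Gamma^2}{\eps_0^2},\qquad \frac K{\bar\nu^2}=\frac{4096\,\ell K^2D_A^2}{n\eps_0^2}\le\frac{\Gamma^2}{\eps_0^2}.
\]
Summing the costs in \eqref{eq:grad} completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ball} and~\ref{thm:body}}\label{app:thms}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Assumption~\ref{as:f} holds because $B_{2R}(x^0)\subseteq B_{3R}(x^*)$. For $A=\sqrt d\,I$ we have $\Gamma^2=\Theta(R^2d(d+\lambda))$ and $D_A^2/\Gamma^2\le16/d$. Thus $n=\tO(d)$, and Proposition~\ref{prop:main} proves the case $\eps\le MR/\sqrt d$.

In the other case, set $n=\lceil(24MR/\eps)^2\rceil$, $\eps_0=\eps/2$, $\rho=\beta/(12nd)$ and $\nu=M/\sqrt{d(d+\lambda)}$. Start from $x_1=x^0$, draw $z_t$ as in Lemma~\ref{lem:fd}, and iterate
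\[
x_{t+1}=\operatorname{Proj}_Q(x_t-\eta g_t),\qquad g_t=\alg{Grad}(z_t,\nu),\qquad \eta=R/(M\sqrt n).
\]
Pass to the modified run as in Step~1. The coordinates of $\omega_t$ are conditionally independent and sub-Gaussian with variance parameter $\nu_0^2=M^2/(d+\lambda)$. By \eqref{eq:quad}, applied to each coordinate, and by the Azuma bound, with probability at least $1-\beta/8$,
\[
\sum_t\|\omega_t\|^2\le4\nu_0^2(nd+\lambda)\le4nM^2,\qquad \sum_t\la\omega_t,x^*-x_t\ra\le2R\nu_0\sqrt{2n\lambda}\le3MR\sqrt n .
\]
Since $\|h_t\|\le2M$, we get $\sum_t\|g_t\|^2\le16nM^2$. The usual telescoping inequality gives
\[
\sum_t\la g_t,x_t-x^*\ra\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2\le9MR\sqrt n .
\]
By \eqref{eq:sub}, the average iterate has error at most $12MR/\sqrt n+\eps_0\le\eps$. By \eqref{eq:grad}, the cost is at most $Cn(\sigma^2d(d+\lambda)/M^2+d\,m_\rho)$, which is \eqref{eq:main}. In both cases, \eqref{eq:tail} was used only to bound the cost.
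\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
Every design satisfies $A\succeq I$, so $W(Q)$ and $D(Q)$ are positive. Choose designs with $W_{A_1}\le\sqrt2W(Q)$ and $D_{A_2}\le\sqrt2D(Q)$. Put $A=((A_1^{-2}+A_2^{-2})/2)^{-1/2}$. This is a design with $A^2\preceq2A_j^2$ for $j=1,2$, so $D_A\le2D(Q)$. The vector $\sqrt2A_1Z$ has the law of $AZ$ plus an independent centered Gaussian vector. Jensen's inequality therefore gives $W_A\le2W(Q)$. Since $\Gamma\ge D_A$, we have $n=\tO(d^2)$. Now apply Proposition~\ref{prop:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

We use three published results on a convex body $G\subset\R^k$.
\begin{itemize}
\item \emph{Slicing} \cite{KLe}. The covariance $S$ of the uniform law on $G$ satisfies $(\det S)^{1/(2k)}\le C(\vol G)^{1/k}$.
\item \emph{Difference body} \cite{RS}. We have $\vol(G-G)\le4^k\vol G$.
\item \emph{Pisier's inequality} \cite[Chapter~2]{Pisier}. Let $G=-G$, with norm $\|\cdot\|_G$, and let $Z$ be standard Gaussian in $\R^k$. For measurable $\varphi:\R^k\to G$, the matrix $J=\EE\varphi(Z)Z^\top$ satisfies $(\EE\|JZ\|_G^2)^{1/2}\le C\ln(2k)$.
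\end{itemize}
Write $P_E$ for the orthogonal projector onto a subspace $E$, and define
\[
V(Q)=\max_{1\le k\le d}\ \max_{\dim E=k}\ k^{3/2}\vol_k(P_EQ)^{1/k}.
\]

\begin{lemma}\label{lem:geom}
For every convex body $Q$, we have $W(Q)\le C\ln^{5/2}(2d)\,V(Q)$.
\end{lemma}

\begin{proof}
Let $G=Q-Q$, and let $L=C\ln(2d)$ be the constant in Pisier's inequality. The set $\mathcal J=\{J:\EE\|JZ\|_G^2\le L^2\}$ is compact and convex. For a design $A$, let $\varphi(Z)$ maximize $\la AZ,\cdot\ra$ over $G$. Then $J=\EE\varphi(Z)Z^\top$ lies in $\mathcal J$, and $\tr(AJ)=w(AG)=2W_A$.

The designs form a convex set, since $A\mapsto\tr A^{-2}$ is convex. By Sion's minimax theorem, a single $J\in\mathcal J$ satisfies $\tr(AJ)\ge2W(Q)$ for all designs $A$.

Take a singular value decomposition $J=\sum_it_iu_iv_i^\top$ with $t_1\ge\dots\ge t_d$. The matrix $A=\sum_i\sqrt{i\ln(ed)}\,u_iu_i^\top$ is a design. Therefore
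\[
2W(Q)\le\sqrt{\ln(ed)}\sum_i\sqrt i\,t_i\le\ln^{3/2}(ed)\,\max_kk^{3/2}t_k .
\]
Let $k$ attain the maximum, and let $E=\operatorname{span}(u_1,\dots,u_k)$. The vector $P_EJZ$ has density at most $(\sqrt{2\pi}\,t_k)^{-k}$ on $E$. By Markov's inequality it lies in $2L\,P_EG$ with probability at least $3/4$. Hence
\[
t_k\le2L\vol_k(P_EG)^{1/k}\le8L\vol_k(P_EQ)^{1/k},
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We use the noise of Lemma~\ref{lem:student}, and we may assume that exactly $N$ calls are made.

\textbf{Step 1: information in a run.} Fix a convex function $f_0$. Let $\mathsf P_a$ be the law of the run, including the random seed, on $f_0+\la a,\cdot\ra$. Let $\Pi_t$ project onto the span of the two points of call $t$. Given the past, the answer is a function of $\Pi_t(a+\xi)$. By the chain rule and Lemma~\ref{lem:student},
\begin{equation}\label{eq:chain}
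\KL(\mathsf P_a\|\mathsf P_{a'})\le\frac{4N}{\sigma^2}(a-a')^\top\Lambda_a(a-a'),\qquad \Lambda_a=\frac1{2N}\EE_a\sum_{t=1}^N\Pi_t,\qquad \tr\Lambda_a\le1 .
\end{equation}

\textbf{Step 2: the width term.} Fix a subspace $E$ of dimension $k$, and put $v=\vol_k(P_EQ)^{1/k}$. Let $\theta$ be uniform on $P_EQ$, with covariance $S$ on $E$, and put $H=S^{-1/2}$. Take
\[
f_0(x)=\tfrac\mu2\la HP_Ex,P_Ex\ra,\qquad a=-\mu H\theta,\qquad \mu=C_2\eps/(kv).
\]
The function $f_0+\la a,\cdot\ra$ has a global minimizer in $Q$, and its error at $x$ is $\frac\mu2\la H(P_Ex-\theta),P_Ex-\theta\ra$. On $B_{5R}(x^0)$ it is Lipschitz with constant $6R\mu\|H\|$, which is at most $M$ if $c_Q$ is small.

The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. A fixed $x$ is therefore an $\eps$-solution with probability, over $\theta$, at most
\[
\Big(\frac{2\pi e}k\cdot\frac{2\eps}\mu\cdot\frac{(\det S)^{1/(2k)}}{v^2}\Big)^{k/2}\le e^{-4k}.
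\]
The last step uses the slicing theorem and a large absolute constant $C_2$.

Let $U\sim\mathcal N(0,\mu^2I_E)$, $\bar a=\EE a$ and $\bar{\mathsf P}=\EE_U\mathsf P_{\bar a+U}$. For fixed $a$, compare two joint laws of a vector $b\in E$ and a run. In the first, $b\sim\mathcal N(a,\mu^2I_E)$ and the run has law $\mathsf P_a$, independently of $b$. In the second, $b\sim\mathcal N(\bar a,\mu^2I_E)$ and the run has law $\mathsf P_b$. Data processing and \eqref{eq:chain} give
\[
\KL(\mathsf P_a\|\bar{\mathsf P})\le\frac{\|a-\bar a\|^2}{2\mu^2}+\EE_U\KL(\mathsf P_a\|\mathsf P_{a+U})\le\frac{\|a-\bar a\|^2}{2\mu^2}+\frac{4N\mu^2}{\sigma^2}.
\]
The first term has mean $k/2$ over $\theta$. Under the true joint law of $\theta$ and the run, the algorithm succeeds with probability at least $1/2$. If the run is drawn from $\bar{\mathsf P}$ independently of $\theta$, it succeeds with probability at most $e^{-4k}$. Data processing applied to the success event gives
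\[
2k-\ln2\le k/2+4N\mu^2/\sigma^2 .
\]
Hence $N\ge k\sigma^2/(5\mu^2)=c\,\sigma^2k^3v^2/\eps^2$. We choose the subspace attaining $V(Q)$ and apply Lemma~\ref{lem:geom}.

For the ball, take $E=\R^d$. Then $v\ge2R/\sqrt d$, as the inscribed cube shows, and $\|H\|=\sqrt{d+2}/R$. So $N\ge c\,\sigma^2d^2R^2/\eps^2$, and the Lipschitz constant is at most $C\eps/R$.

\textbf{Step 3: the confidence term.} Take $f_0=\frac M2\dist(\cdot,Q)$. The matrix $A=((\Lambda_0+I/d)/2)^{-1/2}$ is a design. Choose a unit vector $e$ along a diameter of $AQ$, and put $a=3\eps Ae/D_A$. Then
\[
\max_Q\la a,\cdot\ra-\min_Q\la a,\cdot\ra=3\eps,\qquad a^\top\Lambda_0a\le2a^\top A^{-2}a\le18\eps^2/D(Q)^2 .
\]
The first identity shows that $\|a\|$ is at most $3\eps$ divided by the least width of $Q$. So $\|a\|\le M/2$ if $c_Q$ is small, and for the ball $\eps\le MR/3$ suffices.

The functions $f_\pm=f_0\pm\la a,\cdot\ra$ are then $M$-Lipschitz and have global minimizers in $Q$. Their minima add up to $-3\eps$, while $f_++f_-\ge0$ everywhere. No point is therefore an $\eps$-solution of both.

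For one of the two signs, the output thus fails to be an $\eps$-solution of $f_\pm$ with probability at least $1/2$ under $\mathsf P_0$. Under $\mathsf P_{\pm a}$ the same event has probability at most $\beta$. By data processing, \eqref{eq:chain} and $\beta\le1/16$,
\[
\frac14\ln\frac1\beta\le\frac12\ln\frac1\beta-\ln2\le\KL(\mathsf P_0\|\mathsf P_{\pm a})\le\frac{72N\eps^2}{\sigma^2D(Q)^2}.
\]
For the ball, $D(Q)^2=4dR^2$. Averaging the bounds of Steps~2 and~3 proves the theorem.
\end{proof}

\end{document}
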